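# How Local Can a Projection Be? Round Bounds for Feasible Estimates in the MRF Local Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Savchynskyy and Schmidt replace the Euclidean projection onto the local polytope of a pairwise Markov random field by a map that splits into small independent problems, and state for it an error bound of Euclidean quality. We study how well any local map can do. A method gets $r$ rounds of message passing with unrestricted computation at the nodes. Its *loss* is the worst-case factor by which the Euclidean error term has to be multiplied.

On arbitrary graphs with at most $K$ labels per node, the best loss is $K^{\Theta(1/r)}$ for large $K$ and $1\le r\le c\log K/\log\log K$, where $c>0$ is a constant. Hence the stated bound fails, even up to a constant factor, for every method with a fixed number of rounds. Conversely, $O(\varepsilon^{-2}\log K)$ rounds give a feasible point within relative distance $\varepsilon$ of the Euclidean projection itself, whatever the size and the degrees of the graph. This requires the pairwise estimates. Methods that ignore them need $\Omega(\sqrt\Delta)$ rounds for bounded loss on graphs of degree $\Delta$, already with two labels.

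## 1 Introduction

First-order solvers for the local polytope relaxation of a Markov random field (MRF) usually produce primal estimates that are infeasible. Such an estimate must be made feasible before it can certify a duality gap. The Euclidean projection does this with an error bound free of dimensional factors, but it is defined by a quadratic program over the whole graph.

Savchynskyy and Schmidt (2012) proposed the *optimizing projection* instead. It projects each unary estimate onto a simplex and then solves one transportation problem per edge.

**Motivation: Locality Versus Accuracy.** The main theorem of that paper asserts that this local construction keeps the Euclidean bound up to an absolute constant. Its proof has a gap, and the bound fails (Section 2). One might hope to recover it by enlarging the subproblems to stars, or to neighborhoods of some fixed radius. We ask how large they have to be.

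**Contribution.** We prove that no fixed radius is enough, and we construct a method that matches the lower bound up to a constant in the exponent. The parameter that governs the answer is the number of labels. The degrees of the graph can be removed from the bounds entirely.

**Formulation of the Main Result.** Let $(\mathcal V,\mathcal E)$ be a graph without isolated nodes. Its nodes have disjoint label sets $\mathcal X_v$ of size at most $K$. For an edge $e=uv$ and a matrix $\pi\in\mathbb R^{\mathcal X_u\times\mathcal X_v}$, each label of $u$ or $v$ indexes a *line* of $\pi$, that is, a row or a column. We write $M\pi$ for the vector of line sums. For a nonnegative array, $|\cdot|$ is the sum of its entries. All norms $\|\cdot\|$ are Euclidean, and $(\cdot)_+$ is the entrywise positive part.

The local polytope is
$$\mathcal L=\{\mu\ge0:\ |\mu_v|=1\ \ (v\in\mathcal V),\quad M\mu_{uv}=(\mu_u,\mu_v)\ \ (uv\in\mathcal E)\}.$$
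Given potentials $\theta$, the energy is $E(\mu)=\langle\theta,\mu\rangle$, and $E^*$ is its minimum on $\mathcal L$. For an arbitrary estimate $z$, let $\Pi(z)$ be its Euclidean projection onto $\mathcal L$, and put $d(z)=\|z-\Pi(z)\|$.

**Definition 1.** The *radius-$r$ view* of a node $v$ consists of the nodes at distance at most $r$ from $v$ and the edges with an endpoint at distance less than $r$. It includes their label sets, their parts of $\theta$ and $z$, and unique node identifiers.

A *method of radius $r$* returns a point $R\in\mathcal L$. Each $R_v$ is a function of the view of $v$, and each $R_{uv}$ is a function of the data of $uv$ and the views of $u$ and $v$. The method knows $K$ and may be randomized.

The *loss* of the method is the least $C$ such that, for all inputs and identifiers,
$$\mathbb E\,E(R)-E^*\le |E(z)-E^*|+C\,\|\theta\|\,d(z).\tag{1}$$
Let $C(r,K)$ be the infimum of the loss over methods of radius $r$, for models with at most $K$ labels.

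A radius of $r$ corresponds to $r$ rounds of message passing. A method with $\|R-z\|\le C\,d(z)$ has loss at most $C$, so $\Pi$ has loss at most $1$. The optimizing projection has radius $0$. It was claimed to satisfy (1) with $\|\theta_{\mathcal V}\|+\|\theta_{\mathcal E}\|$ in place of $C\|\theta\|$, which would mean a loss of at most $\sqrt2$.

**Theorem 1.** *Let $r\ge1$ and $K\ge2$. All implied constants are absolute.*

*(a) If $K>(16r+16)^{2r+2}$, then*
$$C(r,K)\ge \frac{K^{1/(4r+4)}}{12\sqrt{r+1}}.$$

*(b) A deterministic method of radius $r$ achieves $\|R-z\|=O(K^{30/r})\,d(z)$. Hence $C(r,K)=O(K^{30/r})$.*

*(c) For $0<\varepsilon\le1$, a deterministic method of radius $O(\varepsilon^{-2}\log K)$ achieves $\|R-\Pi(z)\|\le\varepsilon\,d(z)$. Its loss is at most $1+\varepsilon$.*

For large $K$ the theorem has three consequences:

- $C(r,K)=K^{\Theta(1/r)}$ for $1\le r\le c\log K/\log\log K$, with an absolute constant $c>0$.
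- For fixed $b>0$, the least radius that allows loss $(\log K)^b$ is $\Theta(\log K/\log\log K)$.
- For a fixed loss greater than $1$, the least radius lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$.

The lower bound allows the method to exploit the potentials. The methods in (b) and (c) never read them.

**Related Work on Restoring Feasibility.** Meshi, Jaakkola and Globerson (2012) obtain feasible points by equalizing marginals and mixing with the uniform distribution. Altschuler, Weed and Rigollet (2017) round a single matrix to prescribed marginals. Building on this, Lee, Pacchiano and Jordan (2020) bound the $\ell_1$ cost of removing small violations by $O(K\Delta)$ times their size, where $\Delta$ is the maximum degree. The rounding of Lee et al. (2020) keeps the unary marginals fixed. Abdalla, Vershynin and Zou (2026) correct infeasible points of linear programs under a restricted isometry assumption, with no locality requirement. These works do not determine the radius needed for a dimension-free bound.

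**Related Work on Local Algorithms.** Part (a) uses the graphs that Kuhn, Moscibroda and Wattenhofer (2016) built for distributed vertex cover. The new step is to encode covering in the Euclidean geometry of $\mathcal L$, with potentials of small norm.

Part (b) raises dual weights geometrically, as is usual in distributed covering (Kuhn et al., 2016; Bar-Yehuda et al., 2017). Our covering constraints, however, are convex flow problems, in which a label at one endpoint may be useful only together with a label at the other. We handle this through a classical complementarity property (Mendelsohn and Dulmage, 1958; Shapley, 1962). Part (c) uses the anchored iteration of Halpern (1967).

**Content and Organization of the Paper.** Section 2 treats methods that ignore pairwise estimates. Sections 3, 4 and 5 prove parts (a), (b) and (c) of Theorem 1. Section 6 lists what remains open.

## 2 Optimizing Projection and Other Blind Methods

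We call a method *blind* if its unary outputs do not depend on the pairwise estimates $z_{\mathcal E}$. The optimizing projection is blind, and we first determine its loss. The tool is a one-sided form of the rounding of Altschuler et al. (2017).

**Lemma 1.** *Let $\pi\ge0$ have row sums $p$, and let $p'\ge0$ satisfy $|p'|=|p|$. Then some $\pi'\ge0$ has row sums $p'$, the same column sums as $\pi$, and $\|\pi'-\pi\|\le\|p'-p\|$.*

*Proof.* Scale down the rows whose sums are too large. Within each column, give the removed mass to the other rows in proportion to their deficits. The change of row $i$ has a single sign, so its norm is at most $|p'_i-p_i|$. ∎

**Lemma 2.** *Consider a graph with maximum degree $\Delta$, average degree $\bar\Delta$ and exactly $K$ labels per node. On this graph the loss of the optimizing projection lies between $\sqrt{2\bar\Delta(1-1/K)}$ and $1+\sqrt{2\Delta}$.*

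*Proof.* Let $\mu=\Pi(z)$, and let $p_v$ be the projection of $z_v$ onto the simplex. Both $\|p_v-z_v\|$ and $\|p_v-\mu_v\|$ are at most $\|z_v-\mu_v\|$. Applying Lemma 1 twice per edge gives $(p,\pi)\in\mathcal L$ with $\|\pi-\mu_{\mathcal E}\|^2\le2\Delta\,d(z)^2$. Thus $\|(p,\pi)-z\|\le(1+\sqrt{2\Delta})\,d(z)$. Optimizing $\pi$ can only lower the energy.

For the lower bound, single out a label $0$ at each node. Put $\theta_e(0,0)=1$ and all other potentials equal to zero. Let $z_e$ be uniform on the pairs that contain exactly one $0$. Let $z_v$ give mass $\frac12+\epsilon$ to $0$ and spread the rest evenly.

For $\epsilon=0$ this point is feasible. Hence $E(z)=E^*=0$ and $d(z)^2\le\epsilon^2|\mathcal V|K/(K-1)$. For $0<\epsilon\le\frac12$, every feasible point with unary part $z_{\mathcal V}$ has energy at least $2\epsilon|\mathcal E|$. Since $\|\theta\|^2=|\mathcal E|$, the bound follows. ∎

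**Remark.** The proof in Section 2 of Savchynskyy and Schmidt (2012) joins the new unary marginals to the pairwise marginals of $\Pi(z)$ and treats the result as feasible. In general it is not. By Lemma 2, their convergence claim for the local polytope remains true, with a constant of order $\sqrt\Delta$.

A larger radius helps blind methods only slowly.

**Theorem 2.** *Let $r\ge0$ and let $\Delta\ge2$ be even. Every blind method of radius $r$ has loss at least $\sqrt\Delta/(8r+8)$ on binary models of maximum degree $\Delta$ with attractive Potts potentials.*

*Proof.* Take layers $0,\dots,4r+3$ of $m=\Delta/2$ nodes each, and join consecutive layers completely. Each edge charges $1$ for unequal labels. Let $z_v$ indicate label $0$ in layers $0,\dots,2r+1$ and label $1$ in the remaining layers. Let every $z_e$ indicate the pair $(0,0)$. Then
$$E(z)=E^*=0,\qquad d(z)^2\le4m(r+1),\qquad\|\theta\|^2\le8m^2(r+1).$$

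Consider a second input on the same graph. Layer $0$ has a unary penalty for label $1$, and the estimate is the all-zero labeling. This estimate is the unique optimum, so a method of finite loss returns it almost surely.

A blind node in layer $r+1$ sees the same data in both inputs. It therefore outputs label $0$ in the first input too. By symmetry, layer $3r+2$ outputs label $1$.

An edge $uv$ costs at least $R_v(1)-R_u(1)$. Summing over the edges between these two layers gives $E(R)\ge m^2$, and (1) yields the claim. ∎

By Theorem 1(c), a method that reads $z_{\mathcal E}$ attains loss $1+\varepsilon$ on all binary models with a radius independent of $\Delta$.

## 3 Lower Bound for All Local Methods

**Preliminaries.** We use the following result of Kuhn et al. (2016), in the form proved by Coupette and Lenzen (2021, Theorem 3.1 and Sections 3.3–4).

*For integers $r\ge1$ and $\gamma\ge2(r+1)$, there is a graph $H$ of maximum degree at most $\gamma^{r+1}$ with disjoint nonempty node sets $S_0,S_1$ such that:*

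1. *$S_0$ is independent, and each of its nodes has a neighbor in $S_1$;*
2. *at most $2(r+1)|S_0|/\gamma$ nodes lie outside $S_0$;*
3. *the radius-$r$ views of all nodes of $S_0\cup S_1$ are isomorphic as rooted graphs.*

The link to our problem is that a pairwise marginal spread over many labels has a small Euclidean norm. An estimate with $z_{\mathcal E}=0$ is therefore close to any feasible point in which the nodes of a small vertex cover spread their mass.

*Proof of Theorem 1(a).* Let $\gamma$ be the largest integer with $\gamma^{2r+2}<K$. Then $\gamma\ge16(r+1)$ and $\gamma\ge\frac{32}{33}K^{1/(2r+2)}$. Put $D=\gamma^{r+1}$ and $\alpha=2(r+1)/\gamma\le\frac18$.

Replace each node of $H$ by $D$ copies, and each edge by a complete bipartite graph. Property 3 is preserved. Let $S_0,S_1$ now denote the sets of copies. Let $n_0=|S_0|$, let $n_1\le\alpha n_0$ be the number of other nodes, and put $n=n_0+n_1$. Every edge has an endpoint outside $S_0$, so
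$$|\mathcal E|\le n_1D^2\le n_1(K-1).$$

Give each node $K$ labels, one of them called $0$. Put $\theta_v(0)=-1$ and $\theta_e(0,0)=1/D$, with all other potentials zero. Let $z_v$ indicate label $0$, and let $z_e=0$. Then
$$E(z)=-n\le E^*,\qquad\|\theta\|^2=n+|\mathcal E|/D^2\le n_0+2n_1\le\tfrac54n_0.$$

Define $\mu\in\mathcal L$ as follows. Nodes of $S_0$ take label $0$. All other nodes are uniform on their $K-1$ other labels. Edges carry product distributions. This point shows that
$$E^*\le-n_0,\qquad d(z)^2\le2n_1+\frac{|\mathcal E|}{K-1}\le3\alpha n_0.$$

Assign the identifiers by a uniformly random permutation. All nodes carry the same data, and so do all edges. By property 3, $\mathbb E\,R_v(0)$ therefore has a common value $h$ on $S_0\cup S_1$.

Feasibility gives $R_{uv}(0,0)\ge(R_u(0)+R_v(0)-1)_+$, and at least $Dn_0$ edges join $S_0$ to $S_1$. Hence
$$\mathbb E\,E(R)\ge-n+n_0\big[(1-h)+(2h-1)_+\big]\ge-n+n_0/2.$$
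Since $0\le E^*-E(z)\le n_1$, inequality (1) implies
$$C\,\|\theta\|\,d(z)\ge n_0/2-2n_1\ge n_0/4.$$
Thus $C^2\ge1/(60\alpha)=\gamma/(120(r+1))$, which gives the stated bound. ∎

The proof uses a single model and a single estimate. It remains valid if every node is told $n$, $\|\theta\|$, $d(z)$ and $E^*$.

## 4 A Local Projection With Loss $O(K^{30/r})$

We first reduce the projection to a covering problem: how much mass should each label give up to the uniform distribution? We then study the constraints of this problem and solve it approximately by a primal-dual scheme. Throughout, $z$ is fixed and $d=d(z)$.

### 4.1 Reduction to a Covering Problem

**Preliminaries.** The *star* of $v$ consists of the coordinates of $\mu_v$ and of all $\mu_e$ with $e\ni v$. Let $\mathcal L_v$ be the set of points at which $\mu_v$ is a probability vector and each such $\mu_e$ is nonnegative with marginal $\mu_v$ at $v$. Then $\mathcal L=\bigcap_v\mathcal L_v$.

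Let $z+g_v$ be the projection of $z$ onto $\mathcal L_v$. The vector $g_v$ is supported on the star. Denote the unary part of this projection by $p_v$, and its pairwise parts by $\pi_e^v$. For $e=uv$ put
$$\bar\pi_e=\tfrac12(\pi_e^u+\pi_e^v),\qquad\delta_e=\|\pi_e^u-\pi_e^v\|,\qquad G=\sum_v\|g_v\|^2.$$
Each coordinate lies in at most two stars, so
$$G\le2d^2,\qquad\sum_e\delta_e^2\le2G,\qquad\sum_e\|\bar\pi_e-z_e\|^2\le G/2.\tag{2}$$

The row sums of $\bar\pi_e$ are within $\sqrt K\delta_e/2$ of $p_u$, and the column sums are equally close to $p_v$. By Lemma 1,
$$\text{some }\pi\ge0\text{ has }M\pi=(p_u,p_v)\text{ and }\|\pi-\bar\pi_e\|\le\sqrt K\,\delta_e.\tag{3}$$
This already gives a method of radius $1$ with $\|R-z\|=O(\sqrt K)\,d$. It proves Theorem 1(b) for $r\le3$.

**Removing Mass.** For a label $i\in\mathcal X_v$, the *block* $\mu[i]$ consists of $\mu_v(i)$ and of line $i$ of every $\mu_e$ with $e\ni v$. The blocks of $v$ partition its star. A block is *consistent of mass $m$* if it is nonnegative, its unary entry is $m$, and each of its lines sums to $m$. The block $q_i=(z+g_v)[i]$ is consistent of mass $p_i:=p_v(i)$.

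For $s\ge0$, let $x_i(s)$ be the least mass of a consistent block within distance $s$ of $q_i$. This function is convex and nonincreasing. It equals $p_i$ at $0$ and vanishes for large $s$.

Changing the mass by $m$ moves each of the $\deg v$ lines by at least $m/\sqrt K$. Hence $p_i-x_i(s)\le\kappa_vs$, where $\kappa_v=\sqrt{K/\deg v}$. Setting $x_i(s)=p_i-\kappa_vs$ for $s<0$ therefore keeps $x_i$ convex.

From now on $s$ is a vector indexed by all labels, and $x(s)=(x_i(s_i))_i$. In expressions for a single edge, such vectors are restricted to the labels of its endpoints. In sums over edges, they are padded with zeros. For $s\ge0$ define
$$V_e(s)=\min\{\|\pi-\bar\pi_e\|^2:\ \pi\ge0,\ |\pi|\le1,\ M\pi\ge x(s)\}.$$
This function is nonincreasing, and $V_e(s)\le K\delta_e^2$ by (3).

**Lemma 3.** *From $s\ge0$ one can compute $\hat\mu\in\mathcal L$ with*
$$\|\hat\mu-z\|^2=O\Big(G+\|s\|^2+\sum_eV_e(s)\Big).$$
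*Here $\hat\mu_v$ depends only on $s_v$ and the star of $v$, and $\hat\mu_{uv}$ depends only on these data for $u$ and $v$.*

*Proof.* Write $x=x(s)$. Let $\hat\mu_v$ be $x_v$ plus the missing mass $1-|x_v|$, spread evenly over $\mathcal X_v$. Then $\hat\mu_v-p_v$ equals $x_v-p_v$ minus its mean, so its norm is at most $\|s_v\|$.

The blocks attaining $x_i(s_i)$, $i\in\mathcal X_v$, form matrices $\sigma_e^v\ge0$ with marginal $x_v$ at $v$. They satisfy $\sum_{e\ni v}\|\sigma_e^v-\pi_e^v\|^2\le\|s_v\|^2$.

Fix $e=uv$, with rows indexed by $\mathcal X_u$, and let $\pi$ attain $V_e(s)$. Adding a constant to all entries makes $|\pi|=1$. Since $|\bar\pi_e|=1$, this does not increase $\|\pi-\bar\pi_e\|$.

The sum of row $i$ exceeds $x_i$ by the $i$-th row sum of $\pi-\sigma_e^u$. So there is a matrix $B$ with $0\le B\le(\pi-\sigma_e^u)_+\le\pi$ whose row sums are these excesses. Subtract $B$ from $\pi$, and add to each entry the mean of its column in $B$. The result $\pi'\ge0$ has row sums $\hat\mu_u$ and unchanged column sums. Moreover,
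$$\|\pi'-\pi\|\le\|B\|\le\|\pi-\sigma_e^u\|.$$

Treat the columns of $\pi'$ in the same way. This gives $\hat\mu_e\ge0$ with marginals $\hat\mu_u,\hat\mu_v$ and
$$\|\hat\mu_e-\bar\pi_e\|\le4\sqrt{V_e(s)}+2\|\sigma_e^u-\bar\pi_e\|+\|\sigma_e^v-\bar\pi_e\|.$$
Square, sum over the edges, and use (2). ∎

It remains to find, locally, a short vector $s$ for which $\sum_eV_e(s)$ is small.

### 4.2 Lagrangian Edge Functions

We dualize only the constraint on the total mass. For $y\ge0$ put
$$f_{e,y}(s)=\min\{\|\pi-\bar\pi_e\|^2+y(|\pi|-1):\ \pi\ge0,\ M\pi\ge x(s)\}.$$
This function is finite, convex and nonincreasing in $s$ on the whole space, and concave in $y$. For $s\ge0$, Lagrange duality gives $V_e(s)=\max_{y\ge0}f_{e,y}(s)$.

Edges with $\delta_e=0$ have $V_e=0$ and take no part in the scheme. For any other edge we use the multipliers
$$y_j=4K\delta_e2^{-j},\qquad j=0,\dots,J,\qquad\text{where }K^2\le2^J<2K^2.$$
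We call the index $j$ *open at $s$* if $f_{e,2y_j}(s)>0$. An index that is not open stays so when $s$ increases.

**Lemma 4.** *Let $s\ge0$ and $\delta=\delta_e>0$.*

*(i) If no index is open at $s$, then $V_e(s)\le5\delta^2$.*

*(ii) Every open $j$ has $f_{e,y_j}(s)>0$. The least open $j$ has $f_{e,y_j}(s)\ge V_e(s)/4$.*

*(iii) If $-\eta\in\partial f_{e,y_j}(0)$, then $0\le\eta_i\le6K\delta\kappa_v$ for each endpoint $v$ and each $i\in\mathcal X_v$.*

*Proof.* Write $\phi(y)=f_{e,y}(s)$. It is concave, and $\phi(0)\ge0$.

(i) Here $\phi(2y_J)\le0$, so $\phi$ has a maximizer $y^*\le2y_J\le8\delta/K$. The entrywise maximum $\pi$ of $\pi_e^u$ and $\pi_e^v$ is admissible. It has $\|\pi-\bar\pi_e\|=\delta/2$ and $|\pi|-1\le K\delta/2$. Hence $\phi(y^*)\le\delta^2/4+4\delta^2$.

(ii) Positivity follows from concavity. Next we show that $\phi$ has a maximizer $y^*\le y_0$. Let $\pi$ attain $\phi(y_0)$, and suppose that $|\pi|>1$. Then $\|\pi-\bar\pi_e\|^2\le V_e(s)\le K\delta^2$. Also, some row and some column have sums strictly above their lower bounds.

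Pick a positive entry in that row and a positive entry in that column, and lower both by $\epsilon$. Raise by $\epsilon$ the entry in the column of the first and the row of the second; coinciding changes are added together. For small $\epsilon$ the matrix stays admissible. The objective changes at rate at most $2\sqrt{3K}\,\delta-y_0<0$, a contradiction. So $|\pi|\le1$, and $\phi(y)\le\phi(y_0)$ for $y\ge y_0$.

Let $j$ be the least open index. If $j>0$, then $\phi(4y_j)\le0<\phi(2y_j)$. So in every case $y^*\le4y_j$. If $y^*\ge y_j$, concavity on $[0,y^*]$ gives $\phi(y_j)\ge\phi(y^*)/4$. Otherwise, concavity on $[y^*,2y_j]$ gives $\phi(y_j)\ge\phi(y^*)/2$.

(iii) Monotonicity gives $\eta\ge0$. A minimizer $\pi$ at $s=0$ has $|\pi|\ge1$, hence $\|\pi-\bar\pi_e\|\le\sqrt K\delta$. If $s_i$ drops to $-\epsilon$, adding $\kappa_v\epsilon$ to one entry of line $i$ restores admissibility. Therefore $\eta_i\le(2\sqrt K\delta+y_0)\kappa_v\le6K\delta\kappa_v$. ∎

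The gain from fixing $y$ is that rows and columns become complements: relaxing the columns can only increase the benefit of relaxing the rows. The next lemma is a convex form of the Mendelsohn–Dulmage argument.

**Lemma 5.** *Let $\Psi(\pi)$ be a sum of convex functions of single entries and of single line sums. Put*
$$\psi(m_u,m_v)=\inf\{\Psi(\pi):\pi\ge0,\ M\pi\ge(m_u,m_v)\}.$$
*If $m'_u\le m_u$ and $m'_v\le m_v$, then*
$$\psi(m_u,m_v)+\psi(m'_u,m'_v)\le\psi(m'_u,m_v)+\psi(m_u,m'_v).$$

*Proof.* Let $\pi^1$ be admissible for $(m'_u,m_v)$, and $\pi^2$ for $(m_u,m'_v)$. Read $\pi^2-\pi^1$ as a flow, with positive entries directed from row to column and negative entries from column to row. Decompose it into cycles and into paths from nodes of positive net outflow to nodes of negative net outflow. Let $B$ be the signed matrix formed by the paths that start at rows.

The matrices $\pi^1+B$ and $\pi^2-B$ have sum $\pi^1+\pi^2$. Each of their entries and line sums lies between those of $\pi^1$ and $\pi^2$. By convexity,
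$$\Psi(\pi^1+B)+\Psi(\pi^2-B)\le\Psi(\pi^1)+\Psi(\pi^2),$$
and $\pi^2-B$ is admissible for $(m'_u,m'_v)$.

Since $B$ contains all paths starting at rows, the row sums of $\pi^1+B$ are at least those of $\pi^2$. Since it contains none starting at a column, the column sums are at least those of $\pi^1$. So $\pi^1+B$ is admissible for $(m_u,m_v)$. ∎

### 4.3 Primal-Dual Scheme

A *copy* is a pair $c=(e,j)$, and we write $f_c=f_{e,y_j}$. The scheme builds $s$ as a sum $T+a$ of two nondecreasing vectors. The part $T$ follows the accumulated dual prices. The part $a$ is chosen by each node on the assumption that its neighbors supply any amount at the old prices. Lemma 5 will show that this assumption can only overestimate the new prices.

Each active copy has a weight $\omega_c$, a point $s_c$ and a price vector $\eta_c\ge0$. They satisfy
$$T\le s_c\le T+a,\qquad-\eta_c\in\partial f_c(s_c).\tag{4}$$

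**Initialization.** Fix $\beta\ge2$ and an integer $N$ with $\beta^N\ge2K^4$. All copies are active. Put $T=a=s_c=0$ and $\omega_{(e,j)}=2^{-j}K^{-2}$, and choose $\eta_c$ by (4).

The initial *load* is $\ell_0=\sum_c\omega_c\eta_c$. By Lemma 4(iii) and the Cauchy–Schwarz inequality, its entries at $v$ are at most $12\,(\sum_{e\ni v}\delta_e^2/K)^{1/2}$. With (2) this gives
$$\|\ell_0\|^2\le576\,G.\tag{5}$$

**Phase $k=1,\dots,N$.** A superscript $+$ marks the new values.

1. Multiply all weights by $\beta$, and put $T^+=T+\beta\ell_{k-1}$.

2. For each active copy define
$$W_c(b_u,b_v)=\inf_{t\le(b_u,b_v)}\big[f_c(T^++t)+\langle\eta_c,t_+\rangle\big].$$
Each node $u$ chooses $a_u^+$ to minimize
$$\tfrac12\|b\|^2+\sum_{c\text{ active at }u}\omega_cW_c(b,\infty)\qquad\text{over }b\ge a_u,$$
where $\infty$ is the argument of the other endpoint.

3. Each active copy picks $t_c\in[0,a^+]$ attaining $W_c(a^+)$ and puts $s_c^+=T^++t_c$. It takes $\eta_c^+$ from Lemma 6 below.

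4. An active copy *survives* if its index is open at $T^++a^+$. The load $\ell_k$ is the sum of $\omega_c\eta_c^+$ over the survivors.

5. Each edge adds the weights of its survivors to a counter $\Omega_e$, initially $0$. It *retires* if $\Omega_e\ge1$. The survivors on edges that have not retired remain active.

In step 2, the function $W_c$ is convex and nonincreasing. It is also finite, because by (4)
$$W_c\ge f_c(s_c)-\langle\eta_c,T^+-s_c\rangle.\tag{6}$$
In step 3, the infimum is attained in $[0,a^+]$, because replacing $t$ by $t_+$ does not raise the objective.

**Lemma 6.** *In phase $k$ one can choose $-\eta_c^+\in\partial f_c(s_c^+)$ so that, with $\Lambda_k=\ell_0+\dots+\ell_k$,*
$$\sum_{c\text{ survives}}\omega_c\langle\eta_c^+,s_c^+\rangle\ge\tfrac13\big(\|\Lambda_k\|^2-\|\Lambda_{k-1}\|^2\big).\tag{7}$$
*Moreover,*
$$\|a^+\|^2\le\|a\|^2+4\beta^2\|\ell_{k-1}\|^2.\tag{8}$$

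*Proof.* The optimality condition at $u$ provides vectors $\lambda_{c,u}\ge0$ such that $-\lambda_{c,u}$ is a subgradient of $W_c(\cdot,\infty)$ at $a_u^+$, and
$$\sum_c\omega_c\lambda_{c,u}\le a_u^+.\tag{9}$$
Write $\lambda_c=(\lambda_{c,u},\lambda_{c,v})$.

For $b\ge0$ we have $W_c(b)=\psi(x(T^++b))$ in the notation of Lemma 5, where $x_i(\infty)=0$ and
$$\Psi(\pi)=\|\pi-\bar\pi_e\|^2+y_j(|\pi|-1)+\sum_i\eta_{c,i}\min\{\tau\ge0:\ x_i(T_i^++\tau)\le(M\pi)_i\}.$$
For $t=(t_u,t_v)\ge0$, that lemma gives
$$W_c(a^+)-W_c(a_u^++t_u,\,a_v^+)\le W_c(a_u^+,\infty)-W_c(a_u^++t_u,\infty)\le\langle\lambda_{c,u},t_u\rangle,$$
$$W_c(a_u^++t_u,\,a_v^+)-W_c(a^++t)\le W_c(\infty,a_v^+)-W_c(\infty,a_v^++t_v)\le\langle\lambda_{c,v},t_v\rangle.$$
Adding the two lines yields $W_c(a^++t)\ge W_c(a^+)-\langle\lambda_c,t\rangle$ for $t\ge0$.

An arbitrary $t$ satisfies $t\le a^++(t-a^+)_+$. Hence
$$f_c(T^++t)+\langle\eta_c,t_+\rangle+\langle\lambda_c,(t-a^+)_+\rangle\ge W_c(a^+)\qquad\text{for all }t,$$
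with equality at $t=t_c$. By the sum rule for subdifferentials, there are $\eta'_c$ and $\lambda'_c$ with
$$-(\eta'_c+\lambda'_c)\in\partial f_c(s_c^+),\qquad0\le\eta'_c\le\eta_c,\qquad0\le\lambda'_c\le\lambda_c,$$
and with $\lambda'_{c,i}=0$ unless $t_{c,i}=a_i^+$. Put $\eta_c^+=\eta'_c+\lambda'_c$. This preserves (4).

Split $\ell_k=\ell'+\ell''$ into the contributions of the $\eta'_c$ and of the $\lambda'_c$. Then $\ell'\le\beta\ell_{k-1}\le T^+=\beta\Lambda_{k-1}$, and $\ell''\le a^+$ by (9). The left side of (7) is therefore at least
$$\langle\ell_k,T^+\rangle+\langle\ell'',a^+\rangle\ \ge\ \langle\ell_k,\Lambda_{k-1}\rangle+\tfrac12\|\ell'\|^2+\|\ell''\|^2\ \ge\ \tfrac23\langle\ell_k,\Lambda_{k-1}\rangle+\tfrac13\|\ell_k\|^2.$$
The first inequality splits $\langle\ell_k,T^+\rangle$ into two halves and uses $\beta\ge2$. This proves (7).

For (8), the choice $t=s_c-T\in[0,a]$ shows that $W_c(a)\le f_c(s_c)+\langle\eta_c,s_c-T\rangle$. Together with (6), this gives
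$$W_c(a_u,\infty)-W_c(a_u^+,\infty)\le\langle\eta_c,T^+-T\rangle.$$
Compare $a_u^+$ with the admissible choice $b=a_u$, and sum over the nodes. Each copy occurs twice, and $\sum_c\omega_c\eta_c\le\beta\ell_{k-1}$. Thus $\frac12\|a^+\|^2-\frac12\|a\|^2\le2\beta^2\|\ell_{k-1}\|^2$. ∎

### 4.4 Feasible Estimate and Dual Certificate

Let $s=T+a$ after the last phase, and let $\hat\mu$ be the point given by Lemma 3. For each edge define
$$h_e=\sum\omega_c\eta_c,\qquad F_e=\sum\omega_c\big(f_c(s_c)+\langle\eta_c,s_c\rangle\big).$$
Both sums run over all phases and over the survivors of $e$ in each phase, with the values at the end of that phase. A survivor has $f_c(s_c)\ge f_c(T+a)>0$ by Lemma 4(ii), so all terms are nonnegative. Put $h=\sum_eh_e$ and $F=\sum_eF_e$.

**Lemma 7.** *We have $\|h\|^2\le3F$ and $\|\hat\mu-z\|^2=O(\beta^2(F+G))$. For every edge $e=uv$ and every $\mu\in\mathcal L_u\cap\mathcal L_v$,*
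$$\sum_ih_{e,i}\,\|\mu[i]-q_i\|+\sqrt{(1+\beta)F_e}\;\|\mu_e-\bar\pi_e\|\ \ge\ F_e.\tag{10}$$

*Proof.* Since $\Lambda_N=\ell_0+h$ and both terms are nonnegative, summing (7) gives $\|h\|^2\le3F$.

Next, $\|T\|\le\beta\|\Lambda_N\|$. By (8), $\|a\|^2\le4\beta^2\sum_k\|\ell_k\|^2\le4\beta^2\|\Lambda_N\|^2$. With (5) we obtain $\|s\|^2=O(\beta^2(F+G))$.

Until an edge retires, its survivors are exactly its open indices. In phase $N$ every weight exceeds $1$. So an edge that never retires has no open index at $s$, and $V_e(s)\le5\delta_e^2$ by Lemma 4(i).

Consider an edge that retires. In each phase up to its retirement, its least open index carries at least half of the surviving weight. By Lemma 4(ii) and monotonicity, that copy has $f_c(s_c)\ge V_e(s)/4$. Since $\Omega_e\ge1$, we get $F_e\ge V_e(s)/8$.

Altogether $\sum_eV_e(s)\le10G+8F$, and Lemma 3 gives the bound on $\hat\mu$.

For (10), put $t_i=\|\mu[i]-q_i\|$ and $\nu=\|\mu_e-\bar\pi_e\|$. The blocks $\mu[i]$ of $u$ and $v$ are consistent, so $M\mu_e\ge x(t)$. Also $|\mu_e|=1$. Hence $f_c(t)\le\nu^2$ for every copy of $e$. The subgradient inequality gives
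$$\nu^2+\langle\eta_c,t\rangle\ge f_c(s_c)+\langle\eta_c,s_c\rangle.$$
Summing with the weights yields $\Omega_e\nu^2+\langle h_e,t\rangle\ge F_e$.

The first increment of $\Omega_e$ is at most $2\beta K^{-2}\le\beta$. Each later increment is at most $\beta$ times the previous one, and is added only while $\Omega_e<1$. So $\Omega_e\le1+\beta$.

If $(1+\beta)\nu^2\le F_e$, then $\Omega_e\nu^2\le\sqrt{(1+\beta)F_e}\,\nu$, and (10) follows. Otherwise the last term on the left of (10) is already at least $F_e$. ∎

*Proof of Theorem 1(b).* Take $\mu=\Pi(z)$. The star projections are nonexpansive, so $\sum_i\|\mu[i]-q_i\|^2\le2d^2$. By convexity, $\sum_e\|\mu_e-\bar\pi_e\|^2\le d^2$. Summing (10) and applying the Cauchy–Schwarz inequality gives
$$F\le\sqrt{6F}\,d+\sqrt{(1+\beta)F}\,d.$$
Hence $F=O(\beta d^2)$, and $\|\hat\mu-z\|=O(\beta^{3/2})\,d$ by Lemma 7.

After two rounds, both endpoints of an edge know its functions $f_c$. Each phase takes two further rounds, one to send $T^+$ and one to send $a^+$ and the $\lambda_{c,u}$. Both endpoints carry out the work of the edge, breaking ties by a common rule. The radius is thus $2N+2$.

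For $r\ge4$, choose $N=\lfloor r/2\rfloor-1\ge r/5$ and $\beta=2K^{4/N}$. Then $\beta^{3/2}=O(K^{30/r})$. Smaller radii were covered by (3). ∎

## 5 Approximating the Euclidean Projection

The certificate (10) also provides a direction in which $z$ approaches all feasible points at once. In this section we take $\beta=2$ and $N=\lceil\log_2(2K^4)\rceil$.

**Lemma 8.** *There is an absolute constant $A$ with the following property. In $O(\log K)$ rounds one can compute from $z$ a point $\hat\mu\in\mathcal L$ and a point $z'$ such that*
$$\|z'-\mu\|^2\le\|z-\mu\|^2-\frac1A\|\hat\mu-z\|^2\qquad\text{for all }\mu\in\mathcal L.\tag{11}$$

*Proof.* Write each norm in (10) as a maximum of linear functions over a ball. Restricted to the two stars, $\mathcal L_u\cap\mathcal L_v$ is a compact polytope. By the minimax theorem, there are vectors with $\|\xi_{e,i}\|\le h_{e,i}$ and $\|\xi_e\|\le\sqrt{3F_e}$ such that
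$$\sum_i\langle\xi_{e,i},\mu[i]-q_i\rangle+\langle\xi_e,\mu_e-\bar\pi_e\rangle\ge F_e\qquad\text{on }\mathcal L_u\cap\mathcal L_v.$$
The endpoints of $e$ can compute them from $h_e$, $F_e$ and their two stars.

Let $\xi$ be the sum of all these vectors in the full space. Each coordinate belongs to at most two blocks and one edge, so
$$\|\xi\|^2\le3(\|h\|^2+3F)\le18F.$$
Using $\sum_i\|q_i-z[i]\|^2=G$ and (2), we find for $\mu\in\mathcal L$
$$\langle\xi,\mu-z\rangle\ge F-\sqrt{3FG}-\sqrt{3FG/2}\ge F-3\sqrt{FG}\ge\tfrac12F-\tfrac92G.$$

Since each $z+g_v$ is a projection onto a convex superset of $\mathcal L$, the vector $g=\sum_vg_v$ satisfies $\langle g,\mu-z\rangle\ge G$. Also $\|g\|^2\le2G$. Hence $\zeta=\xi+5g$ satisfies
$$\langle\zeta,\mu-z\rangle\ge\tfrac12(F+G),\qquad\|\zeta\|^2\le68(F+G).$$
For $z'=z+\zeta/136$ this gives $\|z'-\mu\|^2\le\|z-\mu\|^2-(F+G)/272$. Lemma 7 turns this into (11). The step length is a fixed number, so no global quantity has to be computed. ∎

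*Proof of Theorem 1(c).* Put $z_1=z$. Given $z_k$, let $\hat\mu_k$ and $z'_k$ be the outputs of Lemma 8, and set
$$z_{k+1}=\frac{kz'_k+z}{k+1}.$$
Write $\mu^*=\Pi(z)$, $D_k=\|z_k-\mu^*\|$ and $\rho_k=\|\hat\mu_k-z_k\|$.

Inequality (11) with $\mu=\hat\mu_k$ gives $\|z'_k-\hat\mu_k\|\le\rho_k$. Since $\langle\hat\mu_k-\mu^*,z-\mu^*\rangle\le0$, it follows that $\langle z'_k-\mu^*,z-\mu^*\rangle\le\rho_kd$. Inequality (11) with $\mu=\mu^*$ then gives
$$(k+1)^2D_{k+1}^2\le k^2D_k^2-\frac{k^2\rho_k^2}{A}+2k\rho_kd+d^2\le k^2D_k^2+(A+1)d^2.$$

As $D_1=d$, we obtain $D_n^2\le(A+1)d^2/n$. By (11), also $\rho_n^2\le AD_n^2$. Therefore
$$\|\hat\mu_n-\mu^*\|\le(1+\sqrt A)\sqrt{(A+1)/n}\;d.$$
Return $\hat\mu_n$ for a suitable $n=O(\varepsilon^{-2})$. The radius is $O(\varepsilon^{-2}\log K)$. ∎

## 6 Conclusions

The Euclidean error bound cannot be combined with a fixed radius uniformly over pairwise models. It can be approached within any fixed factor above $1$ with a radius logarithmic in the number of labels, on every graph, provided that the pairwise estimates are used.

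Two gaps remain. We have not determined the constant in the exponent of $K^{\Theta(1/r)}$, and the radius needed for constant loss is known only up to a factor $\log\log K$. Our upper bounds count rounds and assume that convex problems on constant-radius neighborhoods are solved exactly. We make no claim about practical running time. On graphs of small degree, such as image grids, Lemma 2 shows that the optimizing projection already has a small constant loss.
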